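# Superefficient Reconstruction of a Fixed-rank Matrix in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on how many signals a reconstruction scheme can outperform RMT, the singular value shrinkage method of Shabalin and Nobel. The signal is an $m\times n$ matrix of fixed rank with fixed singular values, the noise is i.i.d. Gaussian with known variance, and $m/n\to c\in(0,\infty)$. Let $D>0$ be smaller than the limiting loss of RMT. We show that the largest set of singular vectors on which one scheme has risk at most $D$ has Haar measure $e^{-nR(D)+o(n)}$, where $R(D)>0$ is given by an explicit finite-dimensional minimization. The exponent is attained by a scheme built on a random code, which uses the signal singular values and an exponentially large search. For square matrices, a small gain $\delta$ has exponent asymptotic to $\delta/2$ if the top singular value is above the spectral threshold, and of order $\sqrt\delta$ if it is below.

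## 1 Introduction

Noisy data matrices are routinely cleaned by shrinking their singular values. Such methods treat all orientations of the signal alike, and a method that favors some orientations may do better on those. This paper determines how many orientations can be favored at once.

We use the model of Shabalin and Nobel (2010), in which an $m\times n$ matrix $A$ of low rank is observed as
$$Y=A+n^{-1/2}W,\qquad W_{ij}\ \text{i.i.d. } N(0,1).\tag{1}$$
A reconstruction scheme is a measurable map $g:\mathbb R^{m\times n}\to\mathbb R^{m\times n}$, and its risk is $\mathbb E\|g(Y)-A\|^2$. Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. A prime denotes transposition, and $\preceq$ is the positive semidefinite order.

Shabalin and Nobel prove (their Theorem 4) that orthogonally invariant schemes suffice when $A$ has an orthogonally invariant prior, and they design RMT within that class. They also remark that other schemes are preferable for special signals, such as diagonal ones. We make this remark quantitative. For every prescribed improvement on RMT, we find the exponential size of the largest set of signals on which it can be achieved.

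### 1.1 Optimal Shrinkage and Superefficiency

Gavish and Donoho (2017) established the asymptotic optimality of the RMT shrinker among shrinkage rules. Limits for arbitrary schemes come from computing Bayes risks. Miolane (2017) and Reeves (2020) treat priors with independent rows, Luneau, Macris and Barbier (2020) the uniform prior in rank one, and Aubin et al. (2019) generative priors. Chen, Mourrat and Xia (2022) allow general finite-rank priors, provided the free energy concentrates and has a continuously differentiable initial limit.

Each of these results evaluates a given prior. Our question is an extremal problem over the uniform priors on all sets of a given measure, and these need not satisfy such hypotheses. Knowledge of the Bayes risk for the uniform prior, combined with Markov's inequality, only bounds the measure of the set of improvement away from one.

The study of sets of superefficiency goes back to Hodges and Le Cam (1953); Barron and Hengartner (1998) give an information-theoretic treatment. We know of no earlier determination of the exponent in a spiked matrix model.

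We borrow several ideas. Our code is one bin of a Wyner–Ziv (1976) code. The quadratic term in our exponent is the Onsager correction of Thouless, Anderson and Palmer (1977), and our volume estimate is in the spirit of the band calculations of Subag (2018). We use an interpolation in the manner of Guerra and Toninelli (2002), and the small Gaussian perturbation of Eldan (2020) and El Alaoui and Montanari (2022).

### 1.2 Outline

Section 2 states the results. Section 3 studies reconstruction with Gaussian side information. Its key step is a set of constraints that hold for every prior on the singular vectors, with no independence or concentration assumption. Section 4 turns these constraints into the bound for arbitrary schemes, and Section 5 constructs a scheme that attains it. The Appendix contains the remaining proofs.

## 2 Asymptotic Model and Main Results

Let $m/n\to c\in(0,\infty)$. Fix $r\ge1$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ with $\lambda_1\ge\dots\ge\lambda_r>0$, and put $\ell=\|\Lambda\|$. The signal is $A=U\Lambda V'$, where $x=(U,V)$ ranges over the set $\mathcal X$ of pairs of $m\times r$ and $n\times r$ matrices with orthonormal columns. Let $\mu$ be the Haar probability measure on $\mathcal X$. We study the sets
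$$S(g,D)=\{x\in\mathcal X:\ \mathbb E_x\|g(Y)-A\|^2\le D\}.$$
Schemes may depend on $\Lambda$ and $D$.

For symmetric $r\times r$ matrices let $\beta(P,Q)=\operatorname{tr}(\Lambda P\Lambda Q)$. For $0\preceq P,Q\preceq I$ define
$$L(P,Q)=\ell^2-\beta(P,Q),$$
$$\Phi(P,Q)=\tfrac12\big[-c\log\det(I-P)-\log\det(I-Q)+\beta(I-P,I-Q)\big]\in[0,\infty].$$

The map $f_c(M)=M(M+cI)^{-1}$ preserves order on positive semidefinite matrices. Let $\mathcal C$ be the compact set of pairs $0\preceq P,Q\preceq I$ such that
$$P\succeq f_c(\Lambda Q\Lambda),\qquad Q\succeq f_1(\Lambda P\Lambda).$$
When $\Phi(P,Q)<\infty$, these conditions are equivalent to
$$cP(I-P)^{-1}\succeq\Lambda Q\Lambda,\qquad Q(I-Q)^{-1}\succeq\Lambda P\Lambda.\tag{2}$$
Both hold with equality for the diagonal matrices $P_0,Q_0$ with entries
$$p_j^0=\frac{(\lambda_j^4-c)_+}{\lambda_j^4+c\lambda_j^2},\qquad q_j^0=\frac{(\lambda_j^4-c)_+}{\lambda_j^4+\lambda_j^2}.$$

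Put $L_0=L(P_0,Q_0)$ and $\Phi_0=\Phi(P_0,Q_0)$. For distinct $\lambda_j$, the numbers $p_j^0,q_j^0$ are the limiting squared cosines between true and observed singular vectors, and $L_0$ is the limiting loss of RMT (Shabalin and Nobel, 2010; Gavish and Donoho, 2017). Our proofs use only the formulas. For $D>0$ define
$$R(D)=\min\{\Phi(P,Q):\ (P,Q)\in\mathcal C,\ L(P,Q)\le D\}-\Phi_0 .$$
This is finite, as one sees by taking $P=Q=pI$ with $p$ near $1$.

**Theorem 1.** *Let $0<D<L_0$.*

*(a) Every sequence of schemes satisfies*
$$\limsup_{n\to\infty} n^{-1}\log\mu\big(S(g_n,D)\big)\le -R(D).$$

*(b) There are schemes with $\|g_n\|\le\ell$ such that*
$$n^{-1}\log\mu\big(S(g_n,D)\big)\to-R(D)\quad\text{and}\quad\limsup_{n\to\infty}\ \sup_{x\in\mathcal X}\mathbb E_x\|g_n(Y)-A\|^2\le L_0 .$$

The improvement in (b) thus costs nothing, asymptotically, on the rest of $\mathcal X$. The exponent also measures how much advice about $A$ is needed to reach risk $D$.

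**Corollary 2.** *Let $0<D<L_0$, and let $N_n(D)$ be the least number of schemes such that every $x\in\mathcal X$ has risk at most $D$ under one of them. Then $n^{-1}\log N_n(D)\to R(D)$.*

Here the scheme is selected from $A$ alone. The oracles in the simulations of Shabalin and Nobel also see the noise, and the corollary does not address oracles of that kind.

The next two propositions describe $R$. They are proved in Section A.2.

**Proposition 3.** *We have $\Phi\ge\Phi_0$ on $\mathcal C$. The function $R$ is left continuous on $(0,L_0)$, and*
$$R(L_0-\delta)\ \ge\ \tfrac12\min(c^{1/2},c^{-1/2})\,\delta,\qquad 0<\delta<L_0 .$$

**Proposition 4.** *Let $c=1$ and $\phi_j(z)=-\log(1-z)+\lambda_j^2(1-z)^2/2$. For $0<D<L_0$,*
$$R(D)=\min\Big\{\sum_j\big[\phi_j(z_j)-\phi_j(p_j^0)\big]:\ p_j^0\le z_j<1,\ \sum_j\lambda_j^2(1-z_j^2)\le D\Big\}.$$
*In rank one, $R(D)=\phi_1\big(\sqrt{1-D/\lambda_1^2}\,\big)-\phi_1(p_1^0)$. In any rank, as $\delta\downarrow0$,*
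$$R(L_0-\delta)=\begin{cases}\delta/2+O(\delta^2)&\text{if }\lambda_1>1,\\[2pt] (\lambda_1^{-1}-\lambda_1)\sqrt\delta+O(\delta)&\text{if }\lambda_1<1.\end{cases}$$

For example, a square rank one signal with $\lambda_1=2$ has $L_0=1.75$. The exponent for halving this loss is $R(0.875)\approx0.67$.

## 3 Reconstruction with Side Information

Let $X=(U,V)$ be drawn from a prior on $\mathcal X$. For $t\ge0$ and $r\times r$ matrices $H,K\succeq0$, the experiment $\mathcal E(t,H,K)$ provides $O=(Y_t,T)$, where $T=(T_1,T_2)$ and
$$Y_t=\sqrt t\,A+n^{-1/2}W,\qquad T_1=UH^{1/2}+n^{-1/2}W_1,\qquad T_2=VK^{1/2}+n^{-1/2}W_2 .$$
The three noise matrices are independent and standard Gaussian. Write $\mathbb E_*$ for posterior expectation and $\Gamma$ for the posterior covariance matrix of the entries of $X$. Set
$$\hat U=\mathbb E_*U,\quad \hat V=\mathbb E_*V,\quad \hat P=\hat U'\hat U,\quad\hat Q=\hat V'\hat V,\quad E=U-\hat U,\quad F=V-\hat V .$$
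Then $0\preceq\hat P,\hat Q\preceq I$.

Mutual information, denoted $\mathcal I$, is always computed under $\mu$. The information density $i(x;o)$ is the log likelihood ratio of the law of $O$ given $x$ to its marginal law under $\mu$. We use the same notation when $O$ is replaced by $Y_t$ or $T$.

By sufficiency, increasing the parameters by $(t_1,H_1,K_1)$ amounts to adding an independent observation from $\mathcal E(t_1,H_1,K_1)$. This cannot raise the Bayes risk, and it raises $\mathcal I(X;O)$ by at most
$$\tfrac n2\,(t_1\ell^2+\operatorname{tr}H_1+\operatorname{tr}K_1).\tag{3}$$

We need two standard identities. The first is due to Guo, Shamai and Verdú (2005) and Palomar and Verdú (2006). The second is equation (2.25) of El Alaoui and Montanari (2022), applied conditionally on the other observations.

**Theorem A.** *Under $\mu$, along a smooth path with $H,K\succ0$,*
$$d\mathcal I(X;O)=\tfrac n2\,\mathbb E\big[\|A-\mathbb E_*A\|^2dt+\operatorname{tr}\big((I-\hat P)\,dH\big)+\operatorname{tr}\big((I-\hat Q)\,dK\big)\big].$$
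*The formula for the derivative in $t$ also holds for singular $H,K$. Under any prior, in $\mathcal E(t,H+\sigma I,K+\sigma I)$,*
$$\tfrac d{d\sigma}\mathbb E\operatorname{tr}\Gamma=-n\,\mathbb E\|\Gamma\|^2 .$$

**Lemma 5.** *Given $X=x$, the variable $i(x;O)$ has mean $\mathcal I(X;O)$ and variance $O(n)$, uniformly in $x$ and in bounded $(t,H,K)$.*

*Proof.* Write $\sqrt n\,O=\varphi(x)+G$, with $G$ standard Gaussian and $\|\varphi\|=O(\sqrt n)$. Then
$$i(x;O)=-\log\int\exp\big(\langle\varphi(z)-\varphi(x),G\rangle-\tfrac12\|\varphi(z)-\varphi(x)\|^2\big)\,\mu(dz).$$
By orthogonal invariance, its law does not depend on $x$. It is $O(\sqrt n)$-Lipschitz in $G$, so the Gaussian Poincaré inequality bounds the variance. ∎

The *perturbed experiment* with parameters $(t,H,K)$ is $\mathcal E(t,H+\sigma I,K+\sigma I)$, where $\sigma$ is uniform on $[0,n^{-1/2}]$, independent of $X$ and the noise, and observed. Since $\operatorname{tr}\Gamma\le2r$, Theorem A gives, for every prior,
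$$\mathbb E\|\Gamma\|^2\le 2r/\sqrt n.\tag{4}$$

For a random matrix, $o(1)$ will mean that its norm tends to zero in $L^2$. Suppose $M$ is a function of the observations, has a fixed number of columns, and has $\mathbb E\|M\|^4$ bounded. If $M$ has $m$ rows, then $\mathbb E_*\|M'E\|^2\le r\|\Gamma\|\|M\|^2$. The same bound holds for $F$ if $M$ has $n$ rows. In these two cases respectively,
$$M'E=o(1),\qquad M'F=o(1).\tag{5}$$

**Proposition 6.** *Fix $(t,H,K)$. In the perturbed experiment, for an arbitrary sequence of priors on $\mathcal X$:*

*(a) $E'E=I-\hat P+o(1)$, $\ F'F=I-\hat Q+o(1)$, and $\ \mathbb E\|A-\mathbb E_*A\|^2=\mathbb E L(\hat P,\hat Q)+o(1)$.*

*(b) $\langle E\Lambda F',Y_t\rangle=\sqrt t\,\beta(I-\hat P,I-\hat Q)+o(1)$.*

*(c) Every subsequential limit law of $(\hat P,\hat Q)$ is supported on pairs satisfying*
$$P\succeq f_c(H+t\Lambda Q\Lambda),\qquad Q\succeq f_1(K+t\Lambda P\Lambda).$$

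The proof is in Section A.1. We first use the proposition to show that each point of $\mathcal C$ with finite $\Phi$ can be realized by suitable side information.

**Proposition 7.** *Let $(P,Q)\in\mathcal C$ have finite $\Phi$, and for $0\le t\le1$ put*
$$H(t)=cP(I-P)^{-1}-t\Lambda Q\Lambda,\qquad K(t)=Q(I-Q)^{-1}-t\Lambda P\Lambda .$$
*Under $\mu$, the experiment $\mathcal E(t,H(t)+n^{-1/2}I,K(t)+n^{-1/2}I)$ has $\mathcal I(X;O)\le n\Phi(P,Q)+o(n)$. If $t<1$, its Bayes risk is at most $L(P,Q)+o(1)$.*

*Proof.* By (2), $H(t),K(t)\succeq0$. By (3) and the monotonicity of the Bayes risk, it suffices to treat the perturbed experiment with parameters $(t,H(t),K(t))$.

Fix $t<1$, and let $(\tilde P,\tilde Q)$ lie in the support of a limit law of $(\hat P,\hat Q)$. Let $s$ be the largest number in $[0,1]$ with $\tilde P\succeq sP$ and $\tilde Q\succeq sQ$, and put $s_1=1-t+ts$. Then
$$H(t)+t\Lambda\tilde Q\Lambda\succeq H(1)+s_1\Lambda Q\Lambda\succeq s_1H(0).$$
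Proposition 6(c) and the concavity of $f_c$ give
$$\tilde P\succeq f_c(s_1H(0))\succeq s_1f_c(H(0))=s_1P .$$
Likewise $\tilde Q\succeq s_1Q$. Hence $s\ge s_1$, which forces $s=1$. Thus $\tilde P\succeq P$ and $\tilde Q\succeq Q$, and Proposition 6(a) gives the risk bound.

Let $J(t)$ be the mutual information in the perturbed experiment. Theorem A and Proposition 6(a) yield
$$n^{-1}\tfrac{d}{dt}J(t)=\tfrac12\beta(I-P,I-Q)-\tfrac12\mathbb E\,\beta(\hat P-P,\hat Q-Q)+o(1).$$
The left side is uniformly bounded. By the previous paragraph, its upper limit is at most $\beta(I-P,I-Q)/2$ for each $t<1$.

At $t=0$, the rows of $\sqrt n\,T_1$ have covariance tending to $I+H(0)/c=(I-P)^{-1}$, and those of $\sqrt n\,T_2$ have covariance tending to $(I-Q)^{-1}$. Subadditivity of entropy and the Gaussian maximum entropy bound give
$$J(0)\le-\tfrac m2\log\det(I-P)-\tfrac n2\log\det(I-Q)+o(n).$$
Integrating in $t$ and applying Fatou's lemma completes the proof. ∎

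## 4 A Bound for Arbitrary Reconstruction Schemes

Proposition 6 places $X$ in a set determined by the observations. We now estimate the measure of that set.

Fix $0\preceq P,Q\preceq I$ and $\eta\in(0,1)$. Put
$$\Sigma_1=(1+\eta)I-P,\qquad\Sigma_2=(1+\eta)I-Q,\qquad\kappa=\beta(I-P,I-Q),$$
$$\Phi_\eta=\tfrac12[-c\log\det\Sigma_1-\log\det\Sigma_2+\kappa].$$
Let $G_1$ ($m\times r$) and $G_2$ ($n\times r$) be independent, with independent $N(0,\Sigma_1/m)$ and $N(0,\Sigma_2/n)$ rows. For an $m\times n$ matrix $M$ define
$$\mathcal Z(M)=\mathbb E\exp\big(n\langle G_1\Lambda G_2',M\rangle-\tfrac n2\|G_1\Lambda G_2'\|^2\big).$$
This function is convex and orthogonally invariant. On diagonal matrices it is even and convex in each entry, so it is nondecreasing in each singular value. Also $\mathbb E\,\mathcal Z(n^{-1/2}W)=1$.

**Lemma 8.** *Let $\hat U,\hat V,M$ be nonrandom, with operator norms at most $1$, $1$ and $2+\sqrt c$. For $\epsilon\in(0,1)$, let $\mathcal B$ be the set of $(U,V)\in\mathcal X$ for which $E=U-\hat U$ and $F=V-\hat V$ satisfy*
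$$\|E'E-(I-P)\|\le\epsilon,\qquad\|F'F-(I-Q)\|\le\epsilon,\qquad\langle E\Lambda F',M\rangle\ge\kappa-\epsilon .$$
*Then $\mu(\mathcal B)\le\mathcal Z(M)e^{-n\Phi_\eta+C\epsilon n}$ for all large $n$, uniformly in $\hat U,\hat V,M$. The constant $C$ does not depend on $\epsilon$.*

*Proof.* Let $\mathcal B^\epsilon$ be the $\epsilon$-neighborhood of $\mathcal B$ in $\mathbb R^{m\times r}\times\mathbb R^{n\times r}$. On this neighborhood the three conditions hold with $C\epsilon$ in place of $\epsilon$, and $\|U\|^2,\|V\|^2\ge r-C\epsilon$.

Let $\gamma$ be the law under which $U$ and $V$ have independent $N(0,1/m)$ and $N(0,1/n)$ entries. Their orthonormal polar factors have law $\mu$ and are independent of $(U'U,V'V)$, which tends to $(I,I)$ in probability. Hence $\mu(\mathcal B)\le2\gamma(\mathcal B^\epsilon)$ for large $n$.

Let $\gamma_1$ be the law of $(\hat U+G_1,\hat V+G_2)$. The contribution of $U$ to $\log(d\gamma/d\gamma_1)$ is
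$$\tfrac m2\big[\log\det\Sigma_1-\|U\|^2+\operatorname{tr}(\Sigma_1^{-1}E'E)\big].$$
On $\mathcal B^\epsilon$ this is at most $\frac m2\log\det\Sigma_1+C\epsilon n$. The contribution of $V$ is similarly at most $\frac n2\log\det\Sigma_2+C\epsilon n$.

Finally, on $\mathcal B^\epsilon$ we have $\|E\Lambda F'\|^2=\beta(E'E,F'F)\le\kappa+C\epsilon$. Therefore
$$\mathcal Z(M)\ge e^{n\kappa/2-C\epsilon n}\gamma_1(\mathcal B^\epsilon).$$
Combining these bounds proves the lemma. ∎

**Proposition 9.** *For every $D>0$ and every sequence of schemes,*
$$\liminf_{n\to\infty}n^{-1}\big[\mathcal I(X;Y)-\log\mu(S(g_n,D))\big]\ge\Phi_0+R(D).$$

*Proof.* Write $S=S(g_n,D)$, and pass to a subsequence that attains the lower limit. We may assume $\mu(S)>0$. Give $X$ the prior $\mu(\cdot\mid S)$ and run the perturbed experiment with parameters $(1,0,0)$. Its Bayes risk is at most $D$.

Along a further subsequence, $(\hat P,\hat Q)$ has a limit law $\nu$. By Proposition 6, $\nu$ is supported on $\mathcal C$ and $\int L\,d\nu\le D$. Fix a point $(P,Q)$ of its support with $L(P,Q)\le D$, and fix $\eta,\epsilon\in(0,1)$.

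Obtain $\tilde Y$ from $Y$ by deleting the $r$ leading terms of its singular value decomposition. Applying (5) to the leading left singular vectors shows that $\langle E\Lambda F',Y-\tilde Y\rangle\to0$ in probability. Since $A$ has rank $r$, Weyl's inequality bounds each singular value of $\tilde Y$ by the corresponding one of $n^{-1/2}W$. In particular $\mathbb E\,\mathcal Z(\tilde Y)\le1$. With probability tending to one, therefore,
$$\mathcal Z(\tilde Y)\le n\quad\text{and}\quad\|\tilde Y\|_{\rm op}\le2+\sqrt c .$$

On this event let $\mathcal B(O)$ be the set in Lemma 8, formed from the posterior means and $M=\tilde Y$. Otherwise let $\mathcal B(O)$ be empty. By Proposition 6(a,b) and the choice of $(P,Q)$, the probability that $X\in\mathcal B(O)$ is bounded away from zero.

Put $k=\mathcal I(X;Y)+\epsilon n$. By (3) and Lemma 5, applied given $\sigma$, we have $i(X;O)\le k$ with probability tending to one. Let $\mathbb Q$ be the law of the observations, including $\sigma$, under the prior $\mu$. For some $p>0$ and all large $n$ in the subsequence,
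$$p\le\frac1{\mu(S)}\iint e^{i(x;o)}\,\mathbf 1\{x\in\mathcal B(o),\ i(x;o)\le k\}\,\mu(dx)\,\mathbb Q(do)\le\frac{e^k\,n\,e^{-n\Phi_\eta+C\epsilon n}}{\mu(S)} .$$
Take logarithms, and let $n\to\infty$, then $\epsilon\downarrow0$, then $\eta\downarrow0$. The claim follows because $\Phi_\eta\to\Phi(P,Q)\ge\Phi_0+R(D)$. ∎

To finish we need the mutual information and Bayes risk under $\mu$. Formulas of this kind are known (Section 1.1), and we derive them for completeness. Write $\Phi_0(t)$ and $L_0(t)$ for the values of $\Phi_0$ and $L_0$ at $\sqrt t\,\Lambda$.

**Corollary 10.** *For $t>0$, under $\mu$,*
$$n^{-1}\mathcal I(X;Y_t)\to\Phi_0(t),\qquad\mathbb E\|A-\mathbb E[A\mid Y_t]\|^2\to L_0(t)/t .$$

*Proof.* For the first limit we may take $t=1$. Proposition 7 at $(P_0,Q_0)$ gives the upper bound. Proposition 9 with $g_n=0$ and $D=\ell^2$ gives the lower bound, since $R\ge0$.

By Theorem A, the derivative of $2n^{-1}\mathcal I(X;Y_t)$ is the Bayes risk, which is nonincreasing in $t$. These functions are therefore concave. Their limit has derivative $L_0(t)/t$, by (10) below and the envelope theorem, so their derivatives converge to $L_0(t)/t$. ∎

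*Proof of Theorem 1(a).* Combine Proposition 9 and Corollary 10. ∎

## 5 Proposed Reconstruction Scheme

The scheme stores many possible values of the side information $T$. It uses the data to select one of them, and then proceeds as if that value had been observed. Each stored value serves a small region of $\mathcal X$, and we store as many values as the data can tell apart.

*Proof of Theorem 1(b).* Fix $\epsilon>0$. By left continuity of $R$, choose $(P,Q)\in\mathcal C$ and $D_1$ with
$$L(P,Q)<D_1<D,\qquad\Phi(P,Q)-\Phi_0\le R(D)+\epsilon .$$
Choose $t\in(0,1)$ with $(1-t)\ell^2/2<\epsilon$ and $L_0(t)/t<L_0+\epsilon$.

Let $(X,Y_t,T)$ follow the experiment of Proposition 7, and put $a=\mathcal I(X;T)$ and $b=\mathcal I(T;Y_t)$. Since $T$ and $Y_t$ are independent given $X$, their information density is
$$i(T;Y_t)=i(X;T)+i(X;Y_t)-i(X;O).$$
By Lemma 5, $i(X;T)=a+O_P(\sqrt n)$ and $i(T;Y_t)=b+O_P(\sqrt n)$. By Proposition 7, Corollary 10 and (3), for large $n$,
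$$0\le a-b=\mathcal I(X;O)-\mathcal I(X;Y_t)\le n\,(R(D)+3\epsilon).\tag{6}$$

*The code.* Draw $N=\lceil e^{b-2\epsilon n}\rceil$ independent copies $T^1,\dots,T^N$ of $T$. Let $\hat\jmath$ maximize $i(T^j;Y_t)$, and define
$$h_1(Y_t)=\mathbb E[A\mid Y_t,\ T=\tau]\Big|_{\tau=T^{\hat\jmath}} .$$

To analyze $h_1$, draw an index $j_0$ uniformly, draw $X$ from its conditional law given $T=T^{j_0}$, and draw $Y_t$ given $X$. Then $(X,Y_t,T^{j_0})$ has the original law and is independent of the other codewords. For $j\ne j_0$, the variable $e^{i(T^j;Y_t)}$ has mean one. Hence
$$\mathbb P(\hat\jmath\ne j_0)\le\mathbb P\big(i(T;Y_t)\le b-\epsilon n\big)+(N-1)e^{-b+\epsilon n}\to0 .$$
The loss is at most $4\ell^2$, so Proposition 7 bounds its mean by $L(P,Q)+o(1)$. Let $S_1$ be the set of $x$ at which, given the code, $h_1$ has risk at most $D_1$. By Markov's inequality, $\mathbb P(X\in S_1)\ge2p$ for some $p>0$ and all large $n$.

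*The measure of $S_1$.* Given the code, $X$ has density $\rho(x)=N^{-1}\sum_je^{i(x;T^j)}$ with respect to $\mu$. At $x=X$, each term $e^{i(X;T^j)}$ with $j\ne j_0$ has mean one. With probability tending to one,
$$\rho(X)\le N^{-1}e^{a+\epsilon n}+e^{\epsilon n}\le2e^{a-b+3\epsilon n}.$$
For some code, this bound and $X\in S_1$ hold together with conditional probability at least $p$. Fix such a code. By (6),
$$\mu(S_1)\ge\tfrac p2\,e^{-n(R(D)+6\epsilon)} .$$

*The remaining signals.* Let $h_0(Y_t)=\mathbb E[A\mid Y_t]$ be the posterior mean under $\mu$. Its risk is constant on $\mathcal X$ by invariance. By Corollary 10, it is below $L_0+\epsilon$ for large $n$.

Given $Y$ from (1) and an independent copy $\tilde W$ of $W$, form
$$Y_t=\sqrt t\,Y+\sqrt{(1-t)/n}\;\tilde W,\qquad Y^\circ=Y-\sqrt{t/(n(1-t))}\;\tilde W .$$
For fixed $A$, the matrix $Y_t$ has the law used above. The matrix $Y^\circ-A$ is independent of $Y_t$, with i.i.d. centered Gaussian entries of variance $1/(n(1-t))$.

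Select whichever of $h_0(Y_t)$ and $h_1(Y_t)$ is closer to $Y^\circ$. Its loss exceeds the smaller of the two losses by at most $2|\langle h_0-h_1,Y^\circ-A\rangle|$, whose mean is at most $4\ell/\sqrt{n(1-t)}$. Let $g_n(Y)$ be the average of the selected matrix over $\tilde W$.

Then $\|g_n\|\le\ell$. By Jensen's inequality, for large $n$ its risk is at most $D$ on $S_1$ and at most $L_0+2\epsilon$ on $\mathcal X$. Letting $\epsilon$ tend to zero slowly with $n$, and using part (a), completes the proof. ∎

*Proof of Corollary 2.* The lower bound follows from Theorem 1(a) and the union bound.

For the upper bound take $0<D_1<D$, let $g$ be the scheme of Theorem 1(b) at level $D_1$, and put $S=S(g,D_1)$. Consider $\lceil n^2/\mu(S)\rceil$ schemes $Y\mapsto O_1g(O_1'YO_2)O_2'$, each with independent Haar orthogonal matrices $O_1,O_2$. The probability that a given $x$ has risk above $D_1$ under all of them is at most $e^{-n^2}$.

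The set $\mathcal X$ has a $1/n$-net of size $e^{O(n\log n)}$, so some choice of rotations serves every point of the net. The laws of $Y$ at two signals $A_1,A_2$ differ by at most $\sqrt n\,\|A_1-A_2\|$ in total variation. Since the schemes are bounded, every $x$ has risk at most $D_1+O(n^{-1/2})$ under one of them. Now let $D_1\uparrow D$ and use left continuity of $R$. ∎

## Appendix

### A.1 Proof of Proposition 6

We use the following inequality (Stein, 1981; Bellec and Zhang, 2021).

**Theorem B.** *Let $G$ be a standard Gaussian vector, and let $\Psi$ be a smooth bounded vector field with bounded derivative. Then*
$$\mathbb E\big(\langle G,\Psi(G)\rangle-\operatorname{div}\Psi(G)\big)^2\le\mathbb E\|\Psi\|^2+\mathbb E\|\nabla\Psi\|^2 .$$

We apply it conditionally on $X$, $\sigma$ and any noise not included in $G$.

Write $\sqrt n\,O=\varphi(X)+G$ as in Lemma 5. The derivative of a posterior mean in the $k$-th noise coordinate is the posterior covariance with $\varphi_k(X)$. Also $\|\operatorname{Cov}_*(X,\varphi_k)\|^2\le\|\Gamma\|\operatorname{Var}_*(\varphi_k)$. Summing over $k$ and using (4),
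$$\mathbb E\|\nabla(\hat U,\hat V)\|^2\le Cn\,\mathbb E\|\Gamma\|=o(n).\tag{7}$$

*Part (a).* By (5), $U'\hat U=\hat P+o(1)$ and $V'\hat V=\hat Q+o(1)$. This gives the first two claims. Next, $\mathbb E_*A-\hat U\Lambda\hat V'=\mathbb E_*[E\Lambda F']$ is a linear combination of $r$ blocks of $\Gamma$, so it is $o(1)$. The Bayes risk equals $\ell^2-\mathbb E\|\mathbb E_*A\|^2$, which gives the third claim.

*Part (b).* Apply Theorem B with $G=W$ to the fields $u_l\hat v_j'$, formed from the columns of $U$ and $\hat V$. The divergence of this field is the $(l,j)$ entry of $\sqrt{nt}\,U'\,\mathbb E_*[AF]$. By (7),
$$n^{-1/2}U'W\hat V=\sqrt t\,U'\,\mathbb E_*[AF]+o(1).$$
Since $V'F=I-\hat Q+o(1)$, we have $\mathbb E_*[AF]=\hat U\Lambda(I-\hat Q)+o(1)$. Therefore
$$U'Y_t\hat V=\sqrt t\,\big[\Lambda\hat Q+\hat P\Lambda(I-\hat Q)\big]+o(1).$$
Moreover $U'Y_tV=\sqrt t\,\Lambda+o(1)$, and $\hat U'Y_tF=o(1)$ by (5). Subtracting gives
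$$E'Y_tF=\sqrt t\,(I-\hat P)\Lambda(I-\hat Q)+o(1).$$
Multiply by $\Lambda$ and take the trace.

*Part (c).* We compare $\hat U$ with one step of message passing, as in Rangan and Fletcher (2012). Join the observations into the $m\times(n+r)$ matrix
$$\bar Y=[Y_t,\ T_1]=U\bar V'+n^{-1/2}G,\qquad\bar V=\begin{pmatrix}\sqrt t\,V\Lambda\\(H+\sigma I)^{1/2}\end{pmatrix},$$
where now $G=[W,W_1]$. Let $a=a(\hat P,\hat Q)\in\mathbb R^r$ be any fixed smooth function, and put
$$\hat M=H+t\Lambda\hat Q\Lambda,\qquad b=(\hat M+cI)^{-1}a,\qquad\psi=\mathbb E_*[\bar V]\,b .$$
Then $\|\psi\|^2=b'\hat Mb+o(1)$ and $\bar V'\psi=\hat Mb+o(1)$. By (7), $\mathbb E\|\nabla\psi\|^2=o(n)$.

Define $d\in\mathbb R^m$ by $d_i=n^{-1/2}\sum_k\partial\psi_k/\partial G_{ik}$. This is a function of the observations, and hence so is
$$y=\bar Y\psi-d=U\hat Mb+\xi+o(1),\qquad\text{where }\ \xi=n^{-1/2}G\psi-d .$$
Applying Theorem B to each row of $G$ and summing gives $\mathbb E\|\xi\|^2\le c\,\mathbb E\,b'\hat Mb+o(1)$. Applying it to the fields $u_l\psi'$ gives $U'\xi=o(1)$. Consequently
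$$\mathbb E\|y\|^2\le\mathbb E\,b'(\hat M^2+c\hat M)b+o(1),\qquad\mathbb E\langle\hat Ua,y\rangle=\mathbb E\langle Ua,y\rangle=\mathbb E\,a'\hat Mb+o(1).$$
It follows that
$$0\le\mathbb E\|\hat Ua-y\|^2\le\mathbb E\,a'\big(\hat P-f_c(\hat M)\big)a+o(1).$$

Pass to a limit law, and take $a$ to be a constant vector times a smooth bump function. This proves the first inequality at every point of the support. The second follows in the same way from $[Y_t',T_2]$. That matrix has $n$ rows, so $c$ is replaced by $1$. ∎

### A.2 Properties of the Exponent

We use an inequality of Horn (1950). Here $s_j(\cdot)$ denotes the $j$-th largest singular value.

**Theorem C.** *If $w$ is convex and nondecreasing on $[0,\infty)$ and $B_1,\dots,B_k$ are $r\times r$ matrices, then*
$$\sum_jw\big(s_j^2(B_1\cdots B_k)\big)\le\sum_jw\big(s_j^2(B_1)\cdots s_j^2(B_k)\big).$$

*Proof of Proposition 3.* Let $(P,Q)\in\mathcal C$ have finite $\Phi$, and put
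$$H=cP(I-P)^{-1}-\Lambda Q\Lambda\succeq0,\qquad K=Q(I-Q)^{-1}-\Lambda P\Lambda\succeq0 .$$

*The minimum of $\Phi$.* Concavity of $\log\det$ and the definition of $K$ give
$$-c\log\det(I-P)\ge c\log\det(I+\Lambda Q\Lambda/c)+\operatorname{tr}H(I-P),$$
$$\beta(I-P,I-Q)=\ell^2-\operatorname{tr}\Lambda Q\Lambda-\operatorname{tr}Q+\operatorname{tr}K(I-Q).$$
Let $q_1\ge\dots\ge q_r$ be the eigenvalues of $Q$. Apply Theorem C to $Q^{1/2}\Lambda$ with $w(s)=s-c\log(1+s/c)$. We obtain
$$2\Phi(P,Q)\ge\sum_j\theta_j(q_j)+\operatorname{tr}H(I-P)+\operatorname{tr}K(I-Q),\tag{8}$$
where
$$\theta_j(q)=\lambda_j^2-w(\lambda_j^2q)-\log(1-q)-q,\qquad\frac{d\theta_j}{dq}=\frac q{1-q}-\frac{\lambda_j^4q}{c+\lambda_j^2q}.\tag{9}$$
The unique minimizer of $\theta_j$ on $[0,1)$ is $q_j^0$, and (8) is an equality at $(P_0,Q_0)$. Thus
$$2\Phi_0=\sum_j\min_q\theta_j(q),\tag{10}$$
$$2\big(\Phi(P,Q)-\Phi_0\big)\ge\operatorname{tr}H(I-P)+\operatorname{tr}K(I-Q)\ge0 .\tag{11}$$

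*The linear bound.* The substitution $(c,\Lambda,P,Q)\mapsto(1/c,\Lambda/\sqrt c,Q,P)$ preserves the constraints and divides $\Phi$ and $L$ by $c$. We may therefore assume $c\le1$.

Starting at $(I,I)$, iterate the order-preserving map
$$(\tilde P,\tilde Q)\mapsto\big(f_c(H+\Lambda\tilde Q\Lambda),\ f_1(K+\Lambda\tilde P\Lambda)\big).$$
The iterates decrease to a fixed point $(\bar P,\bar Q)$. By induction, they all dominate both $(P,Q)$ and $(P_0,Q_0)$. Put $\Delta_1=\bar P-P_0\succeq0$ and $\Delta_2=\bar Q-Q_0\succeq0$. Subtracting the fixed point equations for $(\bar P,\bar Q)$ and $(P_0,Q_0)$ gives
$$\operatorname{tr}H(I-\bar P)=c\operatorname{tr}\big((I-P_0)^{-1}\Delta_1\big)-\beta(I-\bar P,\Delta_2),$$
$$\operatorname{tr}K(I-\bar Q)=\operatorname{tr}\big((I-Q_0)^{-1}\Delta_2\big)-\beta(\Delta_1,I-\bar Q).$$
Hence
$$c^{-1/2}\operatorname{tr}H(I-\bar P)+\operatorname{tr}K(I-\bar Q)-\big[L_0-L(\bar P,\bar Q)\big]=\operatorname{tr}M_1\Delta_1+\operatorname{tr}M_2\Delta_2+c^{-1/2}\beta(\Delta_1,\Delta_2),$$
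with the diagonal matrices
$$M_1=\sqrt c\,(I-P_0)^{-1}-\Lambda^2,\qquad M_2=(I-Q_0)^{-1}-\Lambda^2-(c^{-1/2}-1)\Lambda^2(I-P_0).$$

Write $s=\lambda_j^2$. If $s\le\sqrt c$, their $j$-th entries are $\sqrt c-s$ and $1-s/\sqrt c$. Otherwise they are
$$\frac{s(1-\sqrt c)(s-\sqrt c)}{\sqrt c\,(s+1)}\quad\text{and}\quad\frac{(1-\sqrt c)(s-\sqrt c)}{s+c}.$$
All of these are nonnegative. Using (11), $\bar P\succeq P$ and $\bar Q\succeq Q$, we conclude that
$$2\big(\Phi(P,Q)-\Phi_0\big)\ge\sqrt c\,\big[L_0-L(\bar P,\bar Q)\big]\ge\sqrt c\,\big[L_0-L(P,Q)\big].$$

*Left continuity.* Let $(P,Q)$ attain $R(D)$, where $0<D<L_0$. Then $\beta(P,Q)>0$. For $s>1$ near $1$, the pair $(sP,sQ)$ satisfies (2) and has $L<D$. Its value of $\Phi$ tends to $\Phi(P,Q)$ as $s\downarrow1$. Since $R$ is nonincreasing, this proves left continuity. ∎

*Proof of Proposition 4.* The function $\chi_j(z)=-\log(1-z)+\lambda_j^2(1-z)$ is convex, and its minimum on $[0,1)$ is at $p_j^0=(1-\lambda_j^{-2})_+$. For $c=1$,
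$$2\Phi+L=-\log\det(I-P)-\log\det(I-Q)+\operatorname{tr}\Lambda^2(2I-P-Q).$$

Let $(P,Q)$ attain $R(D)$, and let $z_j$ be the average of the $j$-th largest eigenvalues of $P$ and $Q$. Theorem C and convexity give
$$\Phi+L/2\ge\sum_j\chi_j(z_j),\qquad\beta(P,Q)=\|P^{1/2}\Lambda Q^{1/2}\|^2\le\sum_j\lambda_j^2z_j^2 .$$
Replacing $z_j$ by $\max(z_j,p_j^0)$ preserves both inequalities. Since $\beta(P,Q)>\beta(P_0,Q_0)$, we can then move $z$ toward $p^0$ until the second is an equality. This preserves the first.

The pair $(\operatorname{diag}z,\operatorname{diag}z)$ now satisfies (2), has the same $L$, and has no larger $\Phi$. Conversely, every $z$ with $p_j^0\le z_j<1$ gives a pair satisfying (2). This proves the formula for $R$. The rank one case follows because $\phi_1$ increases on $[p_1^0,1)$.

For the upper bounds in the expansions, move only $z_1$, choosing $\lambda_1^2\big(z_1^2-(p_1^0)^2\big)=\delta$. This gives
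$$R(L_0-\delta)\le\delta/2+\chi_1(z_1)-\chi_1(p_1^0),$$
and Taylor expansion yields the stated expressions. If $\lambda_1>1$, the matching lower bound is Proposition 3. If $\lambda_1<1$, then $p^0=0$, and every admissible $z$ satisfies
$$\sum_j[\phi_j(z_j)-\phi_j(0)]\ge(1-\lambda_1^2)\sum_jz_j\ge(1-\lambda_1^2)\sqrt\delta/\lambda_1 .\qquad∎$$
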